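# A Cantor Set of Phase Transitions in Random Graph Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

The bisection width of a graph is the least number of edges cut by a partition of its vertices into two equal halves. In a sparse random graph it becomes extensive when the mean degree exceeds $2\log 2$. Percus, Istrate, Gonçalves, Sumi and Boettcher bounded the width from above near this threshold, and conjectured that the optimal bisections form a single cluster there. We solve the problem on an interval of mean degrees above the threshold. For almost every mean degree in this interval, we give a formula that with high probability equals the width exactly. The limiting width per vertex is analytic off a Cantor set and has no second derivative at any point of that set, so the interval contains uncountably many phase transitions. We also find the limit law of the width, both above the threshold and in the critical window. Finally, we prove the single-cluster conjecture, and show that the cluster has extensive diameter precisely off the Cantor set.

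## 1 Introduction

Dividing a network into two equal halves with few edges between them is a basic task in circuit layout, parallel computing and data clustering. The smallest possible number $w$ of cut edges is the *bisection width*, and computing it is NP-hard [13]. In physical terms, an optimal bisection is a ground state of an Ising ferromagnet whose magnetization is held at zero [11].

We study the Erdős–Rényi graph with $n$ vertices and mean degree $\alpha$. Luczak and McDiarmid [15] proved that with high probability $w=0$ below $\alpha_c=2\log 2$, and that $w$ has order $n$ above it. Dembo, Montanari and Sen [9] found the asymptotics for large $\alpha$. Coja-Oghlan, Cooley, Kang and Skubch [8] computed the limiting width in a model with a sufficiently strong planted bisection. Near the threshold, the best result we know is that of Percus et al. [16]. By cutting pendant trees off the giant component, they derived

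$$
\frac wn<\frac{c_2}{2}\,\frac{\epsilon}{\log(1/\epsilon)-c_1},\qquad 0<\epsilon=\alpha-\alpha_c<e^{-c_1}, \tag{1}
$$

with $c_1\approx1.25$ and $c_2\approx0.339$.

They also gave heuristic arguments that the problem is *replica symmetric* slightly above $\alpha_c$, meaning that all optimal bisections are linked by small changes, and asked whether an exact optimum can be found there in polynomial time. Šulc and Zdeborová [18] supported this picture with the non-rigorous cavity method, which placed replica symmetry breaking at $\alpha\approx1.472$.

We replace (1) by an exact solution on an interval $[\alpha_c,\alpha_1]$, and prove replica symmetry throughout it. The solution has an unexpected feature. The marginal cost of moving a vertex across the cut locks onto each small rational value over a whole interval of $\alpha$. These intervals leave a Cantor set uncovered, and every point of that set is a phase transition.

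Several ingredients come from earlier work. Our vertex levels formalize the marginal costs proposed in [16]. They are a version of Fujishige's decomposition of a submodular function [12], whose analogue for densest subgraphs was studied by Anantharam and Salez [2]. Our loose sets and islands are, up to the treatment of ties and volume, Virág's isolated cores and islands [19]. Lemma 1 is related to the expansion results of [3, 7]. Cao [6] developed the principle that local approximability yields central limit theorems for sparse optimization problems. Devil's staircases are also known in random-field Ising chains [5].

Section 2 determines the bisection width and its fluctuations. Section 3 describes the set of optimal bisections. Section 4 gives the algorithmic consequence and states what remains open.

## 2 Bisection Width

Let $G$ have $n$ vertices, with $n$ even, and independent edges of probability $p=\alpha/n$. Write $\partial A$ for the number of edges with exactly one endpoint in $A$. Then $w=\min\{\partial T:|T|=n/2\}$, and a set attaining this minimum is *optimal*. Connectedness and components of a vertex set refer to its induced subgraph. We abbreviate "with probability tending to one" to a.a.s.

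The following facts hold whenever $np\to\alpha>1$.

- The largest component $\mathcal C$ a.a.s. has $(g+o(1))n$ vertices, where $g=g(\alpha)>0$ solves $g=1-e^{-\alpha g}$. All other components have $O(\log n)$ vertices, and $(e^{-\alpha}+o(1))n$ vertices are isolated [1]. We have $g(\alpha_c)=1/2$ and $g'=g(1-g)/(1-\rho)$, where $\rho=\alpha(1-g)$.
- The variable $(|\mathcal C|-g(np)n)/\sqrt n$ is asymptotically centered normal with variance $g(1-g)/(1-\rho)^2$ [4].
- The empirical distribution of neighborhoods of any fixed radius converges in probability to that of the root of a Poisson($\alpha$) Galton–Watson tree. This also holds with independent edge colors [14].

Define the *level* of a vertex by

$$
\ell(v)=\min_{\substack{A\ni v\text{ connected}\\ |A|\le n/3}}\ \max_{B\subsetneq A}\ \frac{\partial A-\partial B}{|A|-|B|}.
$$

Let $W$ be the sum of the $n/2$ smallest levels, and let $\hat\lambda$ be the largest of these. Put

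$$
I=\alpha_c-1-\log\alpha_c,\qquad \kappa=\frac{I}{4(1-\log2)}\approx0.0486 .
$$

**Theorem 1.** *There are $\alpha_1>\alpha_c$ and a Cantor set $\mathcal K\subset[\alpha_c,\alpha_1]$ of Hausdorff dimension zero, containing $\alpha_c$, such that the following hold for $\alpha\in[\alpha_c,\alpha_1]$.*

*(a) A.a.s. $W\le w\le W+O(\log n)$. If $\alpha\notin\mathcal K$, then a.a.s. $w=\lceil W\rceil$.*

*(b) In probability, $w/n$ tends to the function $\omega(\alpha)$ given by (11) and (12) below. This function is continuously differentiable, and real analytic off $\mathcal K$. At every $\alpha\in\mathcal K$,*

$$
\limsup_{\beta\to\alpha}\ |\omega'(\beta)-\omega'(\alpha)|\,\log^2\frac1{|\beta-\alpha|}>0,
$$

*so $\omega''(\alpha)$ does not exist. As $\epsilon\downarrow0$, $\omega(\alpha_c+\epsilon)\sim\kappa\epsilon/\log(1/\epsilon)$.*

*(c) If $\alpha>\alpha_c$, then $(w-\mathbb Ew)/\sqrt n$ converges in distribution to a centered normal variable of positive variance.*

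*(d) If instead $np=\alpha_c+\xi/\sqrt n$ for a fixed real $\xi$, then $w\log n/\sqrt n$ converges in distribution to $2\kappa\max(\xi+2Z,0)$, where $Z$ is standard normal.*

In the proofs, $np\to\alpha\in(1.38,1.39)$, and $c,C$ denote positive constants. We fix $\Lambda\le5\cdot10^{-5}$ with $1/\Lambda$ an integer; it will be decreased once, in Section 2.2.

### 2.1 Loose sets and islands

For $\lambda\ge0$, let $H_\lambda(A)=\partial A-\lambda|A|$. Call a finite set $A$ *$\lambda$-loose* if $H_\lambda(A)\le H_\lambda(B)$ for all $B\subseteq A$. Such a set satisfies $\partial A\le\lambda|A|$ and is $\mu$-loose for all $\mu\ge\lambda$. Its components are also $\lambda$-loose.

The function $H_\lambda$ is submodular. Hence, for $\lambda$-loose $A$ and any finite $B$,

$$
H_\lambda(A\cup B)\le H_\lambda(B)+H_\lambda(A)-H_\lambda(A\cap B)\le H_\lambda(B). \tag{2}
$$

Applying this twice shows that a union of two $\lambda$-loose sets is $\lambda$-loose.

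The set $S_\lambda=\{v:\ell(v)\le\lambda\}$ is the union of all connected $\lambda$-loose sets of size at most $n/3$. We call its components *$\lambda$-islands*, and write $S_{\lambda-}=\{v:\ell(v)<\lambda\}$.

We will use the estimate

$$
\sum_{j\le\theta k+1}\frac{(2k)^j}{j!}\le\theta^{-\theta k-1}e^{2\theta k}=\theta^{-1}e^{h(\theta)k},\qquad h(\theta)=\theta\Big(2+\log\frac1\theta\Big), \tag{3}
$$

valid for $0<\theta\le1$. Note that $h(10^{-4})<1/500$.

**Lemma 1.** *For large $n$, any vertex $v$ and any $k\le n/3$, the expected number of connected $k$-sets $A\ni v$ with $\partial A\le2\Lambda k$ is at most $Ce^{-ck}$.*

*Proof.* The boundary of a given $k$-set is binomial and independent of its internal edges. The probability that it equals $j$ is at most $(2k)^j/j!$ times the probability that it equals zero. Let $\mathcal C(v)$ be the component of $v$ in $G$. By (3), the expected number of connected $k$-sets $A\ni v$ with $\partial A\le\theta k$ is at most

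$$
\theta^{-1}e^{h(\theta)k}\,\mathbb P(|\mathcal C(v)|=k). \tag{4}
$$

The standard exploration bound [1, Chapter 11] is

$$
\mathbb P(|\mathcal C(v)|=k)\le\mathbb P\big(\mathrm{Bin}(n-1,\,1-(1-p)^k)=k-1\big).
$$

By concavity, this binomial has mean at least $3(1-e^{-0.46})(1-1/n)k\ge1.1k$. Chernoff's inequality bounds the probability by $e^{-k/220}$. Now take $\theta=10^{-4}$. ∎

Choose $L=\lceil C\log n\rceil$ with $C$ large. With probability $1-O(n^{-10})$, no connected set $A$ has $L<|A|\le n/3$ and $\partial A\le2\Lambda|A|$. Call this event $\mathcal E$.

On $\mathcal E$, every $\lambda$-island with $\lambda\le\Lambda$ is $\lambda$-loose and has at most $L$ vertices. Indeed, the island is a union of connected loose sets of size at most $L$. If it were larger than $L$, adding these sets one at a time would produce a connected loose set of size in $(L,2L]$.

**Lemma 2.** *If all components of $A$ have at most $n/3$ vertices, then $\partial A\ge\sum_{v\in A}\ell(v)$. On $\mathcal E$, equality holds for every $\lambda$-island with $\lambda\le\Lambda$.*

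*Proof.* Let $B_\mu$ be the largest $\mu$-loose subset of $A$. Every minimizer of $H_\mu$ among subsets of $A$ is loose, so $B_\mu$ is itself a minimizer. The minimum is piecewise linear in $\mu$, with slope $-|B_\mu|$ away from its corners. It vanishes at $\mu=0$ and equals $\partial A-\mu|A|$ for large $\mu$. Since $B_\mu\subseteq S_\mu$,

$$
\partial A=\int_0^\infty|A\setminus B_\mu|\,d\mu\ \ge\ \int_0^\infty|A\setminus S_\mu|\,d\mu=\sum_{v\in A}\ell(v).
$$

If $A$ is an island, then $B_\mu=A\cap S_\mu$ for every $\mu$. ∎

Set $F(\lambda)=-\sum_v(\lambda-\ell(v))_+$. For $A$ as in Lemma 2,

$$
H_\lambda(A)\ge F(\lambda)+\sum_{v\in A}(\ell(v)-\lambda)_++\sum_{v\notin A}(\lambda-\ell(v))_+ . \tag{5}
$$

On $\mathcal E$ we also have $H_\lambda(S_\lambda)=F(\lambda)$ for $\lambda\le\Lambda$. Moreover, $W$ is the maximum of $\lambda n/2+F(\lambda)$, attained at $\hat\lambda$.

We can now compare $w$ with $W$. Represent each bisection by a side $T$ containing at most half of $\mathcal C$. A.a.s. $|\mathcal C|\le2n/3$, so Lemma 2 applies to every such $T$ and gives $w\ge W$.

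For the upper bound, suppose that $\hat\lambda\le\Lambda$. Call $B\subseteq S_{\hat\lambda}$ *extremal* if it meets each $\hat\lambda$-island $U$ either in $U$ or in $U\cap S_{\hat\lambda-}$. An extremal set is a union of mutually nonadjacent islands, so Lemma 2 gives

$$
\partial B=W+\hat\lambda\,(|B|-n/2). \tag{6}
$$

Start from $S_{\hat\lambda-}$ together with all isolated vertices. Complete the $\hat\lambda$-islands one at a time until the size first reaches $n/2$. The surplus is less than $L$, and we remove it by discarding isolated vertices. Thus, a.a.s., $\hat\lambda\le\Lambda$ implies

$$
W\le w\le W+\Lambda L. \tag{7}
$$

### 2.2 The distribution of levels

Consider the Poisson($\alpha$) Galton–Watson tree with root $o$. Define levels using all finite connected sets, and let $s(\alpha,\lambda)=\mathbb P(\ell(o)\le\lambda)$ for $\lambda\le\Lambda$. We compute $s$ from one scalar equation.

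In a rooted tree, put $\tilde H_\lambda(B)=H_\lambda(B)-\mathbf 1\{\text{root}\in B\}$. Call a set *hanging* if it minimizes $\tilde H_\lambda$ among its subsets. This function is submodular, so (2) and closure under unions apply to hanging sets too. Call the tree *rigid* if no finite connected hanging set contains its root.

A *$(k,j)$-shape* is a tree on $\{1,\dots,k\}$, rooted at $1$, with $j$ labelled half-edges attached. Half-edges count as boundary edges. There are $k^{k-2+j}$ shapes. Let $N_\lambda(k,j)$ count those whose full vertex set is $\lambda$-loose, and let $\tilde N_\lambda(k,j)$ count those whose full vertex set is hanging. Define

$$
P_\lambda(\zeta,x)=\sum_{k\ge1,\,j\ge0}N_\lambda(k,j)\frac{\zeta^kx^j}{(k-1)!\,j!},
$$

and define $\tilde P_\lambda$ in the same way from $\tilde N_\lambda$.

Both counts vanish unless $j\le\lambda k+1$. By (3), on the polydisc $|\zeta|\le e^{-1.05}$, $|x|\le2$, the terms with a given $k$ have total absolute value at most $Ce^{-ck}$, with absolute constants. We evaluate the series at $\zeta=\alpha e^{-\alpha}<e^{-1.057}$ and $0\le x\le\alpha$.

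**Lemma 3.** *Let $x=x(\alpha,\lambda)$ be the unique solution in $(0,\alpha)$ of*

$$
x+\tilde P_\lambda(\zeta,x)=\alpha. \tag{8}
$$

*The probability that $o$ lies in a $\lambda$-island with $k$ vertices and $j$ boundary edges is the $(k,j)$ term of $P_\lambda(\zeta,x)/\alpha$. In particular, $s(\alpha,\lambda)=P_\lambda(\zeta,x)/\alpha$.*

*Proof.* Fix a property of subtrees that has probability $y$. Count connected sets $A\ni o$ whose boundary edges all lead to subtrees with this property, labelling the non-root vertices and the boundary edges. Because offspring numbers are Poisson, a given $(k,j)$-shape occurs an expected

$$
\alpha^{k-1}e^{-\alpha k}(\alpha y)^j
$$

times. Each set is counted $(k-1)!\,j!$ times. Taking $y=1$ shows that almost surely only finitely many connected loose or hanging sets contain $o$. In each class, if there is such a set, there is a largest one.

We claim that a connected loose set $A\ni o$ is the largest exactly when all subtrees across its boundary are rigid. For a finite set $D$ within one of these subtrees,

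$$
H_\lambda(A\cup D)-H_\lambda(A)=\tilde H_\lambda(D),
$$

where the right side is computed in that subtree. If $D$ is connected, hanging and contains the subtree's root, this identity and (2) show that $A\cup D$ is loose. Conversely, a larger connected loose set meets some boundary subtree in just such a set $D$. The same argument characterizes the largest connected hanging set.

Now let $y$ be the probability of rigidity and put $x=\alpha y$. The claim gives $1-y=\tilde P_\lambda(\zeta,x)/\alpha$, which is (8), as well as the island probabilities.

The left side of (8) is strictly increasing in $x$. It exceeds $\alpha$ at $x=\alpha$, and at $x=0$ it equals $\sum_k k^{k-1}\zeta^k/k!=\rho<\alpha$. So the solution is unique and lies in $(0,\alpha)$. ∎

By Lemma 1 and the convergence of the series, the $\Lambda$-island of a given vertex has more than $R$ vertices with probability at most $Ce^{-cR}+o(1)$, both in $G$ and in the tree. Local convergence therefore applies. The empirical distribution of islands, and of levels up to $\Lambda$, converges in probability to its counterpart on the tree.

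We need three consequences of Lemma 3.

*Dependence on $\alpha$.* The $x$-derivative of the left side of (8) is at least one. Hence $x$ and $s$ are real analytic in $\alpha$, with first and second derivatives bounded uniformly in $\lambda$. Also, $x$ is bounded away from zero. Separating the terms with $j=0$ gives

$$
s(\alpha,\lambda)=1-g+E_\lambda(\zeta,x)/\alpha, \tag{9}
$$

where $E_\lambda$ contains only terms with $k\ge1/\lambda$. By Cauchy's estimates, $E_\lambda$ and its first derivatives are $O(e^{-c/\lambda})$. Thus $\partial_\alpha s=-g'+O(e^{-c/\lambda})$, and $g'$ is close to $0.81$. We decrease $\Lambda$ so that

$$
-1\le\partial_\alpha s\le-\tfrac12,\qquad s<0.6\qquad(0\le\lambda\le\Lambda). \tag{10}
$$

*Every rational is an atom.* For $1\le j\le\Lambda k$, consider a star on $k$ vertices with $j$ half-edges at its center. At $\lambda=j/k$, the full star has $H_\lambda=0$, and every nonempty proper subset has $H_\lambda>0$. So it is loose. When it is a $(j/k)$-island, all its vertices have level exactly $j/k$, and we call it a *$(j,k)$-star*.

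Since $x>0$, the root lies in a $(j,k)$-star with positive probability. Consequently, $G$ a.a.s. has linearly many such stars. Also, $s(\alpha,\cdot)$ jumps at every rational in $(0,\Lambda]$, and is therefore strictly increasing.

*Large denominators are rare.* A level at most $\Lambda$ is rational, with denominator at most the size of the vertex's $\Lambda$-island. Levels in $[0,\Lambda]$ with reduced denominator greater than $Q$ thus have total probability at most $Ce^{-cQ}$.

### 2.3 The staircase

For small $\lambda>0$, let $\alpha^-(\lambda)$ solve $s(\alpha,\lambda-)=1/2$, and let $\alpha^+(\lambda)$ solve $s(\alpha,\lambda)=1/2$. By (9) and (10), these solutions exist uniquely, exceed $\alpha_c$, and tend to $\alpha_c$ as $\lambda\to0$. We have $\alpha^-<\alpha^+$ for rational $\lambda$, and $\alpha^-=\alpha^+$ for irrational $\lambda$.

Fix a small rational $r_1\in(0,\Lambda/2]$, and define

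$$
\alpha_1=\alpha^-(r_1),\qquad
\mathcal K=[\alpha_c,\alpha_1]\setminus\bigcup_{r\in\mathbb Q\cap(0,r_1)}\big(\alpha^-(r),\alpha^+(r)\big).
$$

For $\alpha\in[\alpha_c,\alpha_1]$, put

$$
\lambda^*(\alpha)=\min\{\lambda:s(\alpha,\lambda)\ge\tfrac12\},\qquad
\omega(\alpha)=\max_{0\le\lambda\le\Lambda}\Big(\frac\lambda2-\int_0^\lambda s(\alpha,\mu)\,d\mu\Big). \tag{11}
$$

The expression being maximized is jointly continuous and strictly concave in $\lambda$, with unique maximizer $\lambda^*(\alpha)$. Thus $\lambda^*$ is continuous and nondecreasing. It rises from $0$ to $r_1$, and equals $r$ exactly on $[\alpha^-(r),\alpha^+(r)]$. In particular,

$$
\alpha\notin\mathcal K\quad\Longleftrightarrow\quad s(\alpha,\lambda^*-)<\tfrac12<s(\alpha,\lambda^*).
$$

Convergence of the level distribution gives $\hat\lambda\to\lambda^*(\alpha)$ in probability. Since $s(\alpha,r_1)>1/2$, a.a.s. $\hat\lambda\le\Lambda/2$. Hence (7) holds a.a.s., and $w/n\to\omega(\alpha)$.

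Summing $F(\lambda)=H_\lambda(S_\lambda)$ over islands and applying Lemma 3 gives the explicit form

$$
\omega(\alpha)=\frac{\lambda^*}2+\frac1\alpha\sum_{k,j}N_{\lambda^*}(k,j)\,(j-\lambda^*k)\,\frac{\zeta^kx^j}{k!\,j!},\qquad x=x(\alpha,\lambda^*). \tag{12}
$$

Off $\mathcal K$, the value $\lambda^*$ is locally constant, so $\omega$ is analytic there.

*The set $\mathcal K$.* It is compact. It has no isolated points, because the closures of the removed intervals are pairwise disjoint and avoid $\alpha_c$ and $\alpha_1$.

Take $Q$ larger than the denominator of $r_1$. Let $r<r'$ be consecutive among the fractions in $[0,r_1]$ with denominator at most $Q$, and let $\Gamma=\{\alpha:r<\lambda^*(\alpha)<r'\}$. For $\alpha<\beta$ in $\Gamma$, we have $s(\alpha,r)\le1/2\le s(\beta,\lambda^*(\beta))$. By (10),

$$
\frac{\beta-\alpha}2\le s(\alpha,\lambda^*(\beta))-s(\beta,\lambda^*(\beta))\le s(\alpha,\lambda^*(\beta))-s(\alpha,r)\le Ce^{-cQ}.
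$$

The last step holds because every rational between $r$ and $r'$ has denominator greater than $Q$. The closures of these intervals $\Gamma$ cover $\mathcal K$, and there are at most $Q^2$ of them. So $\mathcal K$ has Hausdorff dimension zero and is a Cantor set.

*The singularities.* To bound $\omega(\beta)-\omega(\alpha)$, evaluate both maxima in (11) first at $\lambda^*(\alpha)$ and then at $\lambda^*(\beta)$. Letting $\beta\to\alpha$ gives the continuous derivative

$$
\omega'(\alpha)=-\int_0^{\lambda^*(\alpha)}\partial_\alpha s(\alpha,\mu)\,d\mu. \tag{13}
$$

By (10) and the bound on $\partial_\alpha^2s$,

$$
|\omega'(\beta)-\omega'(\alpha)|\ge\tfrac12|\lambda^*(\beta)-\lambda^*(\alpha)|-C|\beta-\alpha|.
$$

Each $\alpha\in\mathcal K$ lies in the closure of some $\Gamma$, across which $\lambda^*$ increases by $r'-r\ge Q^{-2}$. One endpoint $\beta$ of $\Gamma$ therefore satisfies

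$$
0<|\beta-\alpha|\le Ce^{-cQ},\qquad |\omega'(\beta)-\omega'(\alpha)|\ge\frac1{4Q^2}-Ce^{-cQ}.
$$

Letting $Q\to\infty$ proves the singularity assertion in (b).

*The threshold.* As $\lambda\to0$ and $\alpha\to\alpha_c$, we have $E_\lambda=\exp(-(I+o(1))/\lambda)$. The upper bound follows from (3) with $\theta=\lambda$, since $e\zeta\to e^{-I}$. For the lower bound, keep the term $j=1$, $k=\lceil1/\lambda\rceil$, for which all $k^{k-1}$ shapes are loose.

Since $g-1/2\sim g'(\alpha_c)\epsilon$, equation (9) yields $\lambda^*\sim I/\log(1/\epsilon)$. By (13), $\omega'\sim g'(\alpha_c)I/\log(1/\epsilon)$. Finally, $g'(\alpha_c)I=\kappa$, so integration completes the proof of (b).

### 2.4 The exact width

Let $\alpha\notin\mathcal K$, and write $\lambda^*=r=a/b$ in lowest terms. For some $\gamma>0$, a.a.s.

$$
|S_{r-}|\le(\tfrac12-\gamma)n,\qquad |S_r|\ge(\tfrac12+\gamma)n.
$$

In particular $\hat\lambda=r$. Reserve $2m$ of the $(a,b)$-stars, where $m=\Theta(n)$ and $2mb\le\gamma n$.

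Start with $S_{r-}$ and $m$ of the reserved stars. Complete unreserved $r$-islands one at a time to reach an extremal set of size in $(n/2-L,\,n/2]$. By (6), its boundary lies in $(W-rL,\,W]$. Each further reserved star raises the boundary by $a$. After adding at most $L$ of them, we have an extremal set $B$ with

$$
j:=\lceil W\rceil-\partial B\in\{0,\dots,a-1\}.
$$

Equation (6) now gives $n/2-|B|\le k:=\lfloor j/r\rfloor$.

If $j=0$, then $|B|\ge n/2$ already. Otherwise $j/r$ is not an integer, so $r<j/k\le2r\le\Lambda$. A.a.s. there is a $(j,k)$-star for each of the finitely many possible values of $j$. Such a star is disjoint from $S_r$, and adding it contributes $k$ vertices and at most $j$ boundary edges.

In either case, we obtain a set with boundary at most $\lceil W\rceil$ whose size exceeds $n/2$ by a bounded nonnegative amount. Discarding isolated vertices gives $w\le\lceil W\rceil$. Since $w$ is an integer and $w\ge W$, this proves (a).

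### 2.5 Fluctuations above the threshold

Fix $\alpha\in(\alpha_c,\alpha_1]$, and let

$$
X=\max_{0\le\lambda\le\Lambda}\big(\lambda n/2+F(\lambda)\big).
$$

Then $0\le X\le n$, and a.a.s. $X=W$. For a pair $e=uv$, let a superscript $+$ refer to the graph $G+e$, and put $\Delta_e=X^+-X$. We establish three properties of $\Delta_e$.

*(i) With probability $1-O(n^{-9})$, $0\le\Delta_e\le1$.*

The graph $G+e$ has the law of $G$ conditioned to contain $e$. So $\mathcal E$ holds for both graphs with the stated probability. The components of $S_\lambda$ in $G+e$ then have at most $2L$ vertices, and (5) gives

$$
F(\lambda)\le H_\lambda(S_\lambda^+)\le F^+(\lambda)\le H_\lambda^+(S_\lambda)\le F(\lambda)+1.
$$

*(ii) For each $\eta>0$, there is a $[0,1]$-valued function $\psi$ of fixed-radius neighborhoods of $u$ and $v$ in $G$ with $\limsup_n\mathbb E|\Delta_e-\psi|\le\eta$.*

By Lemma 1, except with probability $Ce^{-cR}$, no connected set $A$ containing $u$ or $v$ has $R<|A|\le n/3$ and $\partial A\le2\Lambda|A|$. The $\Lambda$-islands of $u$ and $v$ then have at most $2R$ vertices in both graphs. To see this for $G+e$, note that deleting $e$ splits an island into at most two connected parts, and the larger part $A$ has $\partial A\le2\Lambda|A|$.

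Let $Y$ be the union of these islands. Connected loose sets avoiding $u$ and $v$ are the same in both graphs. Hence every connected $\Lambda$-loose set of size at most $n/3$ that meets $Y$ lies within $Y$, and only vertices of $Y$ contribute to $F^+-F$.

It follows that $F^+-F$ is $O(R)$-Lipschitz in $\lambda$. It is also determined by the neighborhoods of radius $2R+1$ of $u$ and $v$, which are a.a.s. disjoint.

Finally, $\Delta_e$ lies between the values of $F^+-F$ at the maximizers for the two graphs. Both maximizers tend to $\lambda^*$ in probability. So we may take for $\psi$ the locally computed value of $F^+(\lambda^*)-F(\lambda^*)$, truncated to $[0,1]$, with $R$ large.

*(iii) $\liminf_n\mathbb E\Delta_e>0$.*

With probability bounded away from zero, $u$ is isolated in $G$ and $v\notin S_\Lambda$. Put $A=S^+_{\lambda^*}$. Either $v\in A$, or $u\notin A$, or $e$ is a boundary edge of $A$. In these three cases, (5) shows that $F^+(\lambda^*)-F(\lambda^*)$ is at least $\Lambda-\lambda^*$, $\lambda^*$ or $1$, respectively. This proves (iii).

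Now give each pair an independent arrival time, uniform on $[0,n]$. Let $G_t$ contain the pairs that arrive by time $t$, so that $G=G_\alpha$. The martingale $M_t=\mathbb E[X\mid G_t]$ jumps by $d_e(t)=\mathbb E[\Delta_e\mid G_t]$, evaluated just before the arrival, when $e$ arrives. Its predictable quadratic variation is

$$
\langle M\rangle_t=\int_0^t\sum_e d_e(\tau)^2\,\frac{d\tau}{n-\tau}.
$$

Let $G'$ be a copy of $G$ that is conditionally independent of $G$ given $G_t$. Then

$$
d_e(t)^2=\mathbb E[\Delta_e(G)\Delta_e(G')\mid G_t].
$$

The pair $(G,G')$ is a sparse random graph with independent edge colors. By local convergence, the average of $\psi(G)\psi(G')$ over pairs $e$ tends to a constant in $L^1$. Letting $\eta\to0$ in (ii), we find that $\binom n2^{-1}\sum_ed_e(t)^2$ tends in $L^1$ to a constant $\chi(t)$. By (iii) and Jensen's inequality, $\chi(t)\ge c$.

Therefore $\langle M\rangle_t/n\to\frac12\int_0^t\chi(\tau)\,d\tau$. By (i), the expected sum of fourth powers of the jumps of $M/\sqrt n$ is $O(1/n)$, which implies the Lindeberg condition. Under these two conditions, the martingale central limit theorem [17] shows that $(X-\mathbb EX)/\sqrt n$ is asymptotically normal with variance $\frac12\int_0^\alpha\chi>0$.

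It remains to pass to $w$. We have $\operatorname{Var}X=O(n)$, and $\operatorname{Var}w=O(n)$ by the Efron–Stein inequality. By (7), $(w-X)/\sqrt n\to0$ in probability. Its variance is bounded, so its mean also tends to zero. This proves (c).

### 2.6 The critical window

Let $np=\alpha_c+\xi/\sqrt n$ and $D=|\mathcal C|-n/2$. The central limit theorem for the giant component gives

$$
\frac D{\sqrt n}\ \Rightarrow\ \frac{\xi+2Z}{4(1-\log2)}. \tag{14}
$$

A.a.s. the vertices of level zero are exactly those outside $\mathcal C$. Hence $W$ is the sum of the $D_+$ smallest positive levels. Fix a small $\eta>0$, and put $\lambda_\pm=2I(1\pm\eta)/\log n$.

On $\mathcal E$, a vertex with level in $(0,\lambda_-]$ lies in a connected $k$-set with $1/\lambda_-\le k\le L$ and boundary at most $\lambda_-k$. For these $k$, counting spanning trees gives $\mathbb P(|\mathcal C(v)|=k)\le e^{-(I+o(1))k}$. By (4) and Markov's inequality, a.a.s. there are at most $n^{1-1/(2-2\eta)+o(1)}=o(\sqrt n)$ such vertices.

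For the other direction, set $k=\lceil1/\lambda_+\rceil$. Write $G$ as the union of independent random graphs $G_1$ and $G_2$, where $G_2$ has edge probability $1/(nk)$. The number $m$ of tree components of order $k$ in $G_1$ has mean $n^{1-1/(2+2\eta)+o(1)}$. Two disjoint $k$-sets are both tree components with $1+O(k^2/n)$ times the product of the individual probabilities. So $m$ is concentrated, and $m\gg\sqrt n$.

Condition on $G_1$. Independently, with probability tending to $1/(2e)$, each of these trees has exactly one $G_2$-edge to a vertex outside their union, and that edge ends in the giant component of $G_1$. A.a.s. only $o(m)$ edges of $G_2$ lie within their union. Thus $\Theta(m)$ trees of order $k$ become pendant trees of $\mathcal C$. Their vertices have levels in $(0,\lambda_+]$.

We conclude that a.a.s.

$$
\lambda_-\big(D_+-o(\sqrt n)\big)\le W\le\lambda_+D_+.
$$

Combine this with (7) and (14), and let $\eta\to0$. This proves (d) and completes the proof of Theorem 1. ∎

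## 3 Solution Cluster Structure

The distance between two bisections is the number of vertices on which they disagree, minimized over exchanging the two sides. Replica symmetry in the sense of [16] asks that any two optimal bisections be joined through optimal bisections by steps of length $o(n)$. Below $\alpha_c$, this is established in [16, Section 3.1]. We extend it beyond the threshold, with much shorter steps.

**Theorem 2.** *For $\alpha\in[\alpha_c,\alpha_1]$, the following hold a.a.s.*

*(a) Any two optimal bisections are joined by a sequence of optimal bisections in which consecutive members have distance $O(\log^2n)$.*

*(b) If $\alpha\in\mathcal K$, all optimal bisections are within distance $o(n)$ of one another.*

*(c) If $\alpha\notin\mathcal K$, there are $e^{\Theta(n)}$ optimal bisections, and some two have distance $\Theta(n)$.*

As before, $T$ denotes a side containing at most half of $\mathcal C$. By (5) and (7), a.a.s. every optimal $T$ satisfies

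$$
\sum_{v\in T}(\ell(v)-\hat\lambda)_++\sum_{v\notin T}(\hat\lambda-\ell(v))_+\le w-W\le\Lambda L. \tag{15}
$$

### 3.1 $\alpha_c\le\alpha\le\alpha_1$

We first move an arbitrary optimal $T$ into $S_\Lambda$. Let $B$ be its largest $\Lambda$-loose subset, so that $B\subseteq S_\Lambda$, and put $m=|T\setminus B|$. Since $B$ minimizes $H_\Lambda$ among subsets of $T$,

$$
\partial T-\partial B\ge\lceil\Lambda m\rceil.
$$

Lemma 2 gives $\partial B\ge W-\hat\lambda m$. As $\partial T\le W+\Lambda L$ and $\hat\lambda\le\Lambda/2$, it follows that $m\le2L$.

There are linearly many $(1,1/\Lambda)$-stars, and by (15) at most $2L$ of them meet $T$. Add $\lceil\Lambda m\rceil$ of the others to $B$. The resulting set has boundary at most $\partial T$, and its size lies in $[n/2,\,n/2+1/\Lambda)$.

The surplus can be removed using isolated vertices. Indeed, (10) shows that $B$ omits at most $0.1n+2L$ vertices of $S_\Lambda$, whereas $G$ has more than $0.2n$ isolated vertices. We thus obtain an optimal subset of $S_\Lambda$ within distance $O(L)$ of $T$.

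Next, take distinct optimal sets $T,T'\subseteq S_\Lambda$. For each $\Lambda$-island $U_i$ on which they differ, put

$$
d_i=|T'\cap U_i|-|T\cap U_i|.
$$

These integers lie in $[-L,L]$ and sum to zero.

Some nonempty family of at most $2L$ of them also sums to zero, by an argument familiar in integer programming (see [10]). This is clear if some $d_i=0$, or if there are at most $2L$ terms. Otherwise, order the terms by taking a positive one when the running sum is nonpositive, and a negative one when it is positive. All partial sums then lie in $(-L,L]$, so two of the first $2L+1$ coincide.

Exchange the restrictions of $T$ and $T'$ on this family of islands. Both new sets have size $n/2$. Distinct islands are nonadjacent, so the two new boundaries sum to $2w$, and both new sets are optimal. The new $T$ is within distance $2L^2$ of the old one and differs from $T'$ on fewer islands. Repeating the exchange proves (a).

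### 3.2 $\alpha\in\mathcal K$

Here $s(\alpha,\lambda^*)=1/2$ or $s(\alpha,\lambda^*-)=1/2$. Fix $\eta>0$. By (15) and the convergence of $\hat\lambda$, every optimal $T$ contains all but $O(\log n)$ vertices of $S_{\lambda^*-\eta}$, and only $O(\log n)$ vertices outside $S_{\lambda^*+\eta}$.

The limiting density of at least one of these two sets tends to $1/2$ as $\eta\to0$. All optimal sets therefore agree with that set on all but an arbitrarily small fraction of the vertices. This proves (b).

### 3.3 $\alpha\notin\mathcal K$

The optimal set built in Section 2.4 contains between $m$ and $m+L$ of the $2m$ reserved stars, where $m=\Theta(n)$. These stars have equal sizes and equal boundaries. Each is nonadjacent to the other reserved stars and to the rest of the constructed set.

Any other selection of the same number of reserved stars therefore gives another optimal bisection. There are $e^{\Theta(n)}$ selections, and two of them can differ in $2(m-L)$ stars. This proves (c). ∎

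## 4 Discussion and Conclusions

Theorem 1 shows that (1) has the correct order at the threshold, with sharp constant $\kappa\approx0.0486$ in place of $c_2/2\approx0.17$. The power law fitted to finite graphs in [16] therefore does not persist in the limit. More significantly, the threshold is only the first of uncountably many singularities, all within the replica symmetric phase. By Theorem 2, they are also visible in the solution space: the single cluster has extensive diameter on each interval of constant $\lambda^*$, and subextensive diameter on $\mathcal K$.

The same structure answers the algorithmic question of [16].

**Corollary.** *For $\alpha\in[\alpha_c,\alpha_1]$, a polynomial-time algorithm a.a.s. finds an exactly optimal bisection.*

*Proof.* The expected number of connected $k$-sets is at most $n(e\alpha)^k$. So a.a.s. the connected sets of size at most $L$ can be listed in polynomial time; we abort if there are too many. Testing a set for looseness takes $2^L=n^{O(1)}$ comparisons. On $\mathcal E$, this determines $S_\Lambda$.

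For each $\Lambda$-island, find by exhaustive search the least boundary of a subset of each size. Dynamic programming over the islands then minimizes the boundary among subsets of $S_\Lambda$ of size $n/2$. By Section 3.1, this minimum is $w$. ∎

The interval $[\alpha_c,\alpha_1]$ provided by our proof is short, and we have not tried to estimate its length. In particular, (1) covers a longer range of $\alpha$. We do not prove that replica symmetry breaking occurs, or that (12) remains exact up to the value $1.472$ predicted in [18]. The main obstacle is Lemma 1. Its first-moment estimate excludes large sets of small boundary only when $\Lambda$ is small, and a sharper argument is needed to find where such sets first enter an optimal bisection.
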